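# The Longest Orbits in Hopfield Networks without Dominant Synapses

Claude

*Autonomous unpublished manuscript*

We determine, up to a constant factor, how long an orbit of a synchronous Hopfield network can be when no single synapse dominates the input to a unit. Call a unit $\varepsilon$-diffuse if its vector of incoming weights is nonzero and no entry exceeds, in magnitude, $\varepsilon$ times its Euclidean norm. We prove that if a fixed fraction of the $N$ units is $\varepsilon$-diffuse, then every orbit has length $O(\varepsilon 2^N)$, whatever the thresholds and the signs of the weights. We construct networks that attain this order for every $\varepsilon$ between $1/\sqrt N$ and 1, with zero thresholds when $\varepsilon\ge 2/\sqrt N$. In particular, with weights $\pm1$ and free thresholds, the longest possible orbit has length $\Theta(2^N/\sqrt N)$. In any network with an orbit through all $2^N$ states, most units have a dominant synapse, and integer weights must reach magnitude $\Omega(\sqrt N)$.

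## 1 Introduction

A neural circuit can keep track of time for as long as its activity does not repeat. For a deterministic network of $N$ binary neurons, this limits the length of an internally generated sequence to $2^N$ steps. How closely a circuit can approach the limit depends on the synapses available to it.

With unrestricted weights, the limit is attained. Muscinelli, Gerstner, and Brea (2017) constructed, for every $N$, a Hopfield network with synchronous update whose orbit visits every state. Threshold networks of period $2^N$ were also constructed by Chvátal and Goldsmith (2012), and they go back to Arimoto (1963).

The weights of Muscinelli et al. are very unequal. The $n$th unit has a self-coupling of about $n$, receives weights of magnitude 1 from earlier units, and receives small, finely tuned weights from later ones. The authors left open whether another procedure would admit a larger region of weight space, and they argued from perceptron capacity that some fine-tuning is probably unavoidable. Their exact bounds, however, concern one sequence and one way of extending the weight matrix.

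Less is known about constraints that apply to all long orbits. A maximal-length orbit has reflection symmetry (Muscinelli et al., 2017), and this symmetry forces all-to-all connectivity (Zapata-Cortés & Aracena, 2025). If all weights are nonnegative, an orbit is an antichain and has at most $\binom{N}{\lfloor N/2\rfloor}$ states (see Zapata-Cortés & Aracena, 2025), but this argument fails when inhibition is present. On the constructive side, coarse block architectures support robust orbits of length $\exp(\Omega(\sqrt N/\log N))$ (Kumar, Khina, Mallmann-Trenn, & Natale, 2026), and Boolean networks with only positive interactions reach length $c^N$ for every $c<2$ (Just & Enciso, 2011).

In most uses of the Hopfield model, each neuron sums many inputs, none of which matters much on its own. How long can an orbit be in this regime? Here we prove that the fraction of the state space that an orbit can cover is proportional to the relative strength of the strongest synapses. The upper bound allows arbitrary signs and thresholds, and an explicit construction shows that its order is exact. As a consequence, we obtain a growing lower bound on the range of the weights of every maximal-length network. We know of no earlier bound of this kind.

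## 2 Results

The state of the network is a vector $\xi(t)\in\{-1,1\}^N$, which evolves by

$$\xi(t+1)=F(\xi(t)),\qquad F_i(x)=\operatorname{sign}\Big(\sum_{j=1}^N w_{ij}x_j-\theta_i\Big), \tag{2.1}$$

with $\operatorname{sign}(0)=1$. Weights and thresholds are real, and self-couplings are allowed. The model of Muscinelli et al. (2017) is the case $\theta=0$. The length $T$ of a periodic orbit is the number of its states.

Let $w_i$ be the $i$th row of the weight matrix and $\|w_i\|$ its Euclidean norm. Unit $i$ is *$\varepsilon$-diffuse* if $w_i\ne0$ and

$$\max_j|w_{ij}|\le\varepsilon\|w_i\|. \tag{2.2}$$

In the theory of Boolean functions, such threshold functions are called regular. The smallest possible value is $\varepsilon=1/\sqrt N$, which is attained by weights $\pm1$.

**Theorem 1.** *For every $\delta\in(0,1]$ there is a constant $C_\delta$ with the following property. If at least $\delta N$ units are $\varepsilon$-diffuse, then $F$ takes at most $C_\delta\,\varepsilon\,2^N$ distinct values. In particular, every periodic orbit has length $T\le C_\delta\,\varepsilon\,2^N$.*

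**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for all $N$.*

*(a) Some network with all weights in $\{-1,1\}$ and suitable thresholds has an orbit of length at least $c\,2^N/\sqrt N$.*

*(b) If $2/\sqrt N\le\varepsilon\le1$, some network with zero thresholds, all of whose units are $\varepsilon$-diffuse, has an orbit of length at least $c\,\varepsilon\,2^N$.*

Part a covers the values of $\varepsilon$ omitted by part b. The longest possible orbit in a network of $\varepsilon$-diffuse units therefore has length $\Theta(\varepsilon2^N)$ throughout the range $1/\sqrt N\le\varepsilon\le1$.

We first explain the mechanism behind theorem 1 and derive its consequence for maximal-length orbits. We then construct the sequence used in theorem 2. The proofs of both theorems are completed in the appendix.

**2.1 Many Diffuse Units Cannot Be Independent.** This section is informal. Suppose that an orbit covers a sizable part of the state space, and pick a random time. Both the state $x$ and its successor $y$ then resemble vectors of independent random signs.

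Send $y$ backward through the synapses by forming $V_j=\sum_iw_{ij}y_i$, with rows normalized to length 1. As a sum of many small, nearly independent terms, $V_j$ should be nearly gaussian. On the other hand, flipping $x_j$ changes many of the $y_i$, and each change moves $V_j$ in the same direction. By averaging over these units, the total displacement is nearly deterministic. Thus $V_j$ is close to a constant multiple of $x_j$ plus a variable independent of $x_j$. The characteristic function of such a sum has a zero, while that of a gaussian has none.

A network can escape this contradiction if its rows share a large component whose contribution to the input vanishes along the orbit. This confines the orbit to a thin slab around a hyperplane, which contains only a fraction $O(\varepsilon)$ of the states. Most of the proof consists in showing that no cheaper escape exists.

**2.2 Maximal-Length Orbits Need Dominant Synapses.** Theorem 1 shows that strong synapses, such as the self-couplings of Muscinelli et al. (2017), must occur in every construction.

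**Corollary 1.** *For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, in any network with $N\ge2$ units and an orbit of length $2^N$, all but at most $\delta N$ units satisfy*

$$\max_j|w_{ij}|\ \ge\ c_\delta\|w_i\|\ \ge\ c_\delta\sqrt{N-1}\,\min_{j\ne i}|w_{ij}|\ >\ 0. \tag{2.3}$$

*If the weights are integers, each of these units receives a weight of magnitude at least $c_\delta\sqrt{N-1}$.*

**Proof.** We first recall why all off-diagonal weights are nonzero, following Muscinelli et al. (2017, lemma 1) and Zapata-Cortés and Aracena (2025, proposition 4.1). Since $F$ is a bijection, each of the sets $\{F_i=1\}$ and $\{F_i=-1\}$ contains half of the states. One of them, determined by the sign of $\theta_i$, contains no pair $x,-x$. Hence $F(-x)=-F(x)$. If $-x=F^\tau(x)$ with $0<\tau<2^N$, then $F^{2\tau}(x)=x$, so $\tau=2^{N-1}$.

Unit $i$ therefore changes sign the same odd number of times in each half of the period. It follows that the set $\{x:x_i=1,\ F_i(x)=-1\}$ has odd size. If $w_{ij}=0$ for some $j\ne i$, flipping $x_j$ would split this set into pairs, which is impossible.

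Now take $c_\delta=1/(2C_\delta)$. By theorem 1, fewer than $\delta N$ units are $c_\delta$-diffuse. All other units satisfy equation 2.3. ∎

**2.3 Existence of Long Orbits with Constant Activity.** To attain the upper bound, we keep the number of active units fixed. The orbit must then visit a constant fraction of the states with that activity, so we can afford only a bounded number of auxiliary units. In particular, we cannot simply add a counter that records a position in the network. We instead let a binary word rotate and use one long run of ones as its reference point.

Let $m$ be large, let $k=m/2+O(1)$ be an integer, and put $\ell=\lceil\log_2m\rceil+1$. A maximal run of ones is *long* if it has at least $\ell$ letters. Let $X$ be the set of words in $\{0,1\}^m$ that have $k$ ones and, when read cyclically, exactly one long run. We call that run the *marker*.

Write a word as $b_1b_2v$, where $v$ has $m-2$ letters. We say that $v$ is *enabling* if it ends with $1^\ell0^j$ for some $j\ge0$ and does not begin with $1^{\ell-1}$. Algorithm 1 defines a successor map $\Phi$.

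**Algorithm 1: Successor of the Word $b_1b_2v$.**

1. If $v$ is enabling, exchange $b_1$ and $b_2$.
2. Move the first letter of the resulting word to the end.

We analyze $\Phi$ by the classical method of cycle joining. The exchange of the first occurrence of 01 comes from the work of Ruskey, Sawada, and Williams (2012a, 2012b) on words with a fixed number of ones. The purpose of the marker is to let a bounded number of threshold units decide when to make the exchange.

**Lemma 1.** *For large $m$, the map $\Phi$ permutes $X$ in a single cycle, and $|X|=\Omega(2^m/\sqrt m)$.*

**Proof.** Let $v$ be enabling. It begins with at most $\ell-2$ ones, so the long runs of the cyclic word $01v$ are exactly those of $v$. In the cyclic word $10v$, the first letter is either an isolated one or an extension of a long run at the end of $v$. The two words thus have the same number of long runs, and $01v\in X$ if and only if $10v\in X$. On $X$, the map $\Phi$ is therefore the rotation composed with the disjoint transpositions $(01v,10v)$, where $v$ is enabling.

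Each rotation class in $X$ has $m$ elements. Exactly one of them begins with the whole marker. It has the form $1^s0^t\gamma$, where $s\ge\ell$, $t\ge1$, and $\gamma$ is either empty or begins with 1 and ends with 0.

If a rotation $01v$ of this word has $v$ enabling, its initial 01 must be the first 01 after the marker. For empty $\gamma$, the corresponding $v$ begins with $1^{\ell-1}$ and is not enabling. For $\gamma=1\gamma'$, it is enabling, and the transposition links the class to that of $1^s0^{t-1}10\gamma'$. This word again begins with its marker, and the sum of the positions of its ones is smaller by 1.

The transpositions thus form a spanning tree on the rotation classes, rooted at the class of $1^k0^{m-k}$. Composing a permutation with a transposition of points on different cycles merges those cycles. Adding the edges of the tree one at a time leaves a single cycle.

To count, consider the words $01^\ell0v'$, where $v'$ has length $m'=m-\ell-2$ and contains $k-\ell=m'/2+O(\log m)$ ones. There are $\Theta(2^{m'}/\sqrt m)$ choices of $v'$. For a random choice, a given window of $\ell$ letters consists of ones with probability at most $((k-\ell)/m')^\ell=(1+o(1))2^{-\ell}$. Since $2^\ell\ge2m$, a fraction at least $1/2-o(1)$ of the choices contains no long run. These choices give distinct rotation classes in $X$. As $2^\ell<4m$,

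$$|X|=\Omega\big(m\,2^{m-\ell}/\sqrt m\big)=\Omega\big(2^m/\sqrt m\big). \qquad ∎$$

In the appendix, we implement $\Phi$ with a bounded number of additional units, keeping the total activity constant. Every unit only has to count the active units in a fixed set. At constant activity, weights $+1$ on that set and $-1$ elsewhere suffice for this.

## 3 Discussion

We have shown that orbit length trades off linearly against the relative strength of single synapses. Networks whose weights are all of comparable magnitude can have orbits within a factor $O(\sqrt N)$ of the maximal length, and no choice of signs or thresholds does better. Corollary 1 confirms one form of the expectation of Muscinelli et al. (2017): maximal-length orbits cannot be realized for all $N$ with a fixed finite set of weight values. The range of weights that we prove necessary is of order $\sqrt N$, far below the exponential range of their construction. We do not claim that $\sqrt N$ is optimal for orbits of length exactly $2^N$.

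**3.1 Scope of the Bounds.** The results are asymptotic. Our proof of theorem 1 is by contradiction and gives no numerical value for $C_\delta$, and we have not optimized the very small constant in theorem 2. The construction with weights exactly $\pm1$ uses thresholds, and we do not know whether they can be removed at the cost of a constant factor. We make no claim about the stability of these orbits under noise.

Theorem 1 needs more than a bounded number of diffuse units. Attaching $r$ majority units as passive readouts to a maximal-length network of $N-r$ units gives an orbit of length $2^{N-r}$. How far the requirement of $\delta N$ diffuse units can be lowered remains open.

**3.2 Relation to Perceptron Learning.** Exchanging the roles of weights and states turns equation 2.1 into a learning problem: the rows $w_i$ are examples, $x$ is a teacher with binary weights, and $F(x)$ lists the labels. For independent random examples, the replica method predicts that about $1.245N$ labels are needed to identify the teacher (Györgyi, 1990). Correlated random ensembles have been studied by similar methods (Shinzato & Kabashima, 2009).

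Theorem 1 gives a statement about every fixed design. From the labels of any $N$ examples satisfying equation 2.2, a uniformly random teacher can be identified with probability at most $C_1\varepsilon$. Since $F$ is injective on a periodic orbit, theorem 2 shows that this order is attained.

## Appendix: Proof of the Theorems

Sections A.1 to A.5 prove theorem 1, and sections A.6 and A.7 prove theorem 2. For a matrix $R$, we write $R_i$ for its rows, $\|R\|$ for its operator norm, and $\|R\|_F$ for its Frobenius norm. The vector $z$ is always uniform on $\{-1,1\}^N$. All asymptotic estimates are uniform in row and column indices.

**A.1 Standard Inequalities.** We use four known results.

- *Berry–Esseen theorem* (see O'Donnell, 2014, chapter 5). If $w$ is a unit vector with $\max_j|w_j|\le\kappa$, the distribution function of $w\cdot z$ differs from the standard normal one by at most $\kappa$. In particular, for all $h$ and all $s\ge0$,

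$$P(|w\cdot z+h|\le s)\le s+2\kappa. \tag{A.1}$$

- *Small-ball inequality* (Rudelson & Vershynin, 2013, corollary 2.4). There is an absolute constant $c_1>0$ such that, if $Q$ has $r$ orthonormal rows and $h\in\mathbb R^r$, then

$$P\big(\|Qz-h\|<\sqrt r/2\big)\le2e^{-c_1r}. \tag{A.2}$$

- *Transportation inequality* (Marton, 1986). If $x$ is uniform on a set of at least $e^{-D}2^N$ states, it can be coupled with $z$ so that

$$E\|x-z\|^2\le4\sqrt{ND/2}. \tag{A.3}$$

- *Poincaré inequality* (see O'Donnell, 2014, chapter 2). Let $\partial_kG$ be half the difference between the values of $G$ at $z_k=1$ and $z_k=-1$. Then $\operatorname{Var}G(z)\le\sum_kE(\partial_kG)^2$.

Put $\mu=\sqrt{2/\pi}$. For unit vectors $w$ with entries $o(1)$, the Berry–Esseen theorem and $E(w\cdot z)^2=1$ give $E|w\cdot z|=\mu+o(1)$. For such vectors, equation A.1 and Chebyshev's inequality also give

$$P\big(\operatorname{sign}(w\cdot z+h+e)\ne\operatorname{sign}(w\cdot z+h)\big)=o(1) \tag{A.4}$$

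for any constant $h$ and any random variable $e$ with $Ee^2=o(1)$. The variable $e$ may depend on $z$.

**A.2 Diffuse Units with Uniform Input Are Far from Independent.** The next lemma makes section 2.1 precise. Its proof combines two classical ideas: the linear response of a sign nonlinearity to gaussian input (Bussgang, 1952), and the fact that a gaussian variable has no independent summand with exactly two values.

**Lemma 2.** *Fix $\beta>0$. There is no sequence of $M\times N$ matrices $R$, with $N\to\infty$ and $\beta N\le M\le N$, that has both of the following properties:*

1. *The rows are unit vectors, and all entries are $o(1)$.*
2. *A uniform vector $y\in\{-1,1\}^M$ can be coupled with $z$ so that $P(y_i\ne\operatorname{sign}(R_i\cdot z))=o(1)$ for all $i$.*

**Proof.** Suppose that such a sequence exists. We first show that we may assume $\|R\|\le2$.

Let $f_i=\operatorname{sign}(R_i\cdot z)$ and $g_i=E[f_iz]$. We verify the known fact that $g_i$ is close to $\mu R_i$ (compare O'Donnell, 2014, chapter 5). By equation A.1,

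$$|g_{ij}|=|E\,\partial_jf_i|\le P(|R_i\cdot z|\le2|R_{ij}|)=o(1).$$

Moreover, $g_i\cdot R_i=E|R_i\cdot z|=\mu+o(1)$. The norm of $g_i$ is thus bounded away from zero, and $g_i/\|g_i\|$ has entries $o(1)$. It follows that

$$\|g_i\|^2=E[f_i\,(g_i\cdot z)]\le E|g_i\cdot z|=(\mu+o(1))\|g_i\|.$$

Together, these estimates give $\|g_i-\mu R_i\|=o(1)$.

Consider the matrix $C=E[yz^{\mathsf T}]$. Both $y$ and $z$ have identity covariance, so the Cauchy–Schwarz inequality gives

$$\|C\|\le1,\qquad\|C_i-g_i\|^2\le E(y_i-f_i)^2=o(1).$$

Replace each $R_i$ by $C_i/\|C_i\|$. The rows move by $o(1)$, so property 1 is preserved, and so is property 2 by equation A.4. The new matrix has norm at most $1/\mu+o(1)\le2$.

Next we select one column. Let $\kappa=\max_{i,j}|R_{ij}|$, $\tau=\kappa^{1/4}$, and $\psi(s)=\tanh(s/\tau)$. Set

$$V=R^{\mathsf T}y,\qquad\widetilde V=R^{\mathsf T}\psi(Rz),$$

with $\psi$ applied to each component. Property 2 and equation A.1 give $E(y_i-\psi(R_i\cdot z))^2=o(1)$, and hence $E\|V-\widetilde V\|^2=o(N)$. The squared column norms of $R$ are at most 4 and sum to $M$, so at least $\beta N/8$ of them are at least $\beta/2$. We can therefore fix a column $j$ with

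$$q:=\sum_iR_{ij}^2\in[\beta/2,4],\qquad E(V_j-\widetilde V_j)^2=o(1). \tag{A.5}$$

Write $\widetilde V_j=B_0+z_jB_1$, where $B_0$ and $B_1=\partial_j\widetilde V_j$ do not depend on $z_j$. We show that $B_1$ is almost constant. For a smooth function $\phi$, Taylor's theorem gives

$$\partial_k\,\phi(R_i\cdot z)=R_{ik}\,\phi'(R_i\cdot z)+O\big(R_{ik}^2\sup|\phi''|\big). \tag{A.6}$$

With $\phi=\psi$, we obtain

$$B_1=G+O(\kappa\tau^{-2}),\qquad G=\sum_iR_{ij}^2\,\psi'(R_i\cdot z).$$

The function $\psi'$ has total variation $2/\tau$. Replacing $R_i\cdot z$ by a standard normal variable therefore changes $E\psi'(R_i\cdot z)$ by at most $2\kappa/\tau=o(1)$. Since $\psi'/2$ is a probability density that concentrates at zero, the normal expectation tends to $2/\sqrt{2\pi}=\mu$. Thus $EG=\mu q+o(1)$.

Apply equation A.6 with $\phi=\psi'$ to the vector $(\partial_kG)_k$. Its main term is $R^{\mathsf T}$ applied to the vector with components $R_{ij}^2\psi''(R_i\cdot z)$. This term has norm at most

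$$O(\tau^{-2})\Big(\sum_iR_{ij}^4\Big)^{1/2}=O(\kappa\tau^{-2}).$$

By the triangle inequality, the remainder has norm at most

$$O(\tau^{-3})\sum_iR_{ij}^2\Big(\sum_kR_{ik}^4\Big)^{1/2}=O(\kappa\tau^{-3}).$$

Both bounds are $o(1)$. The Poincaré inequality gives $\operatorname{Var}G=o(1)$, and so $E(B_1-\mu q)^2=o(1)$.

Finally, let $\lambda=\pi/(2\mu q)$, which is bounded. Averaging over $z_j$ gives

$$E\cos(\lambda\widetilde V_j)=E[\cos(\lambda B_0)\cos(\lambda B_1)]=o(1),$$

because $\lambda B_1$ tends to $\pi/2$ in mean square. In contrast, the $y_i$ are independent, and $\cos s\ge e^{-s^2}$ for $|s|\le1$. For large $N$, therefore,

$$E\cos(\lambda V_j)=\prod_i\cos(\lambda R_{ij})\ge e^{-\lambda^2q}\ge e^{-\pi^3/(4\beta)}.$$

The last two equations contradict equation A.5. ∎

**A.3 A Large Image Leaves Few Large Directions in the Weights.** Suppose that theorem 1 fails for some $\delta$. There is then a sequence of networks satisfying its hypothesis for which $F$ takes $\alpha2^N$ values and $\alpha/\varepsilon\to\infty$. Since $\alpha\le1$ and $\varepsilon\ge N^{-1/2}$, we have $N\to\infty$. We work far enough along the sequence, where in particular

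$$\alpha\ge N^{-1/2}. \tag{A.7}$$

Choose one preimage of each value of $F$. This gives a set $A$ of $\alpha2^N$ states on which $F$ is injective. We write $P_A$ and $E_A$ for probability and expectation under the uniform distribution on $A$. Let $W$ consist of the $M\ge\delta N$ diffuse rows, and let $u(x)=Wx-\theta$ be the vector of inputs to these units.

Fix an absolute constant $p\in(0,1/6)$ with $H(2p)\le c_1/8$, where $H$ is the binary entropy in natural units. Normalize each row to length 1, scaling its threshold with it. Let $s_i$ be the smallest number with $P_A(|u_i|\le s_i)\ge1-p$. Equation A.1 gives $\alpha/2\le s_i+2\varepsilon$, so $s_i\ge\alpha/4$. Divide row $i$ and its threshold by $s_i$. The map $F$ is unchanged, and now

$$\max_{i,j}|w_{ij}|\le\eta:=4\varepsilon/\alpha=o(1),\qquad P_A(|u_i|\le1)\ge1-p,\qquad P_A(|u_i|\ge1)\ge p. \tag{A.8}$$

We use the maximal-volume argument familiar from Auerbach's lemma. For a set $I$ of rows, let $\operatorname{vol}(I)$ be the square root of their Gram determinant, with $\operatorname{vol}(\emptyset)=1$. Given $\omega>0$, choose $I$ to maximize $\operatorname{vol}(I)/\omega^{|I|}$. Its rows are linearly independent. Adding, removing, or exchanging one row shows, respectively, that:

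1. Every row of $W$ is within distance $\omega$ of the span of $I$.
2. Every row in $I$ is at distance at least $\omega$ from the span of the other rows in $I$.
3. The projection of any row on the span of $I$ is a combination of the rows in $I$ with coefficients in $[-1,1]$.

*The choice $\omega=N^{1/4}$.* We claim that $|I|\le2$. Otherwise take three rows of $I$, say $w_1,w_2,w_3$. By property 2, their volume is at least $N^{3/4}$. We apply Esseen's Fourier method. The function

$$\varphi(s)=\int_{-1}^1(1-|t|)e^{\mathrm ist}\,dt=\Big(\frac{\sin(s/2)}{s/2}\Big)^2$$

is nonnegative and exceeds 0.9 on $[-1,1]$. At least half of the states in $A$ satisfy $|u_l|\le1$ for $l=1,2,3$. Since $3\eta\le1$ and $|\cos s|\le e^{-s^2/2}$ for $|s|\le1$,

$$\begin{aligned}\frac\alpha2\le2E\prod_{l=1}^3\varphi(u_l(z))&\le2\int_{[-1,1]^3}\prod_j\Big|\cos\sum_lt_lw_{lj}\Big|\,dt\\&\le2\int_{\mathbb R^3}e^{-\|\sum_lt_lw_l\|^2/2}\,dt\le2(2\pi)^{3/2}N^{-3/4}.\end{aligned}$$

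This contradicts equation A.7 and proves the claim. Subtracting from each row of $W$ its projection on the span of $I$ gives a matrix $W'$ with

$$\operatorname{rank}(W-W')\le2,\qquad\|W'_i\|\le N^{1/4},\qquad|W'_{ij}|\le3\eta. \tag{A.9}$$

*The choice $\omega=4$.* We claim that $k=|I|$ is $O(\log N)$, and we may assume $k\ge1$. Let $J\subseteq I$ have $n\ge k/2$ elements, and let $W_J$ be the matrix of these rows. The diagonal entries of $(W_JW_J^{\mathsf T})^{-1}$ are the inverse squared distances from each row to the span of the others. By property 2, the singular values of $W_J$ thus satisfy $\sum_l\sigma_l^{-2}\le n/16$. Hence $r\ge n/2$ of them have $\sigma_l^2>8$.

Let the rows of $Q$ be the corresponding right singular vectors. If $|u_i(z)|\le1$ for all $i\in J$, then $\|Qz-h\|^2<n/8\le r/4$ for a vector $h$ that does not depend on $z$. By equation A.2, this event has probability at most $2e^{-c_1k/4}$.

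By Markov's inequality, at least half of the states in $A$ have $|u_i|>1$ for at most $2pk$ rows of $I$. There are at most $e^{kH(2p)}$ choices for this exceptional set of rows. A union bound gives $\alpha/2\le2e^{-c_1k/8}$, and the claim follows from equation A.7. Subtracting projections as before gives a matrix $W''$ with

$$\operatorname{rank}(W-W'')=O(\log N),\qquad\|W''_i\|\le4. \tag{A.10}$$

**A.4 The Remaining Weights Can Be Taken Small.** We combine equations A.9 and A.10 by locating a range of singular values that carries little mass, as in spectral proofs of the regularity lemma.

**Lemma 3.** *For the matrices $W$ of section A.3, there are numbers $K$ with $\log N\le K\le N^{1/100}$ and decompositions $W=L+R$ and $R=U+S$ such that*

$$\operatorname{rank}L=O(N/K^{10}),\quad\max_{i,j}|R_{ij}|=o(1),\quad\|U\|\le K,\quad\|S\|\le N^{1/10},\quad\|S\|_F^2=o(N).$$

**Proof.** The squared singular values of $W''$ sum to at most $16N$. Consider the disjoint intervals $(K,K^{10}]$ with $K=(\log N)^{10^l}$, $l=0,1,\dots$, and $K^{10}\le N^{1/10}$. Their number tends to infinity. For one of them, the squares of the singular values that it contains therefore sum to $o(N)$. Fix this $K$.

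Split the singular value decomposition as $W''=U'+S'+B$, according to whether a singular value lies in $[0,K]$, in $(K,K^{10}]$, or above $K^{10}$. The matrix $B$ has rank at most $16N/K^{20}$. Its rows are orthogonal projections of the rows of $W''$, so they have norm at most 4.

Suppose that a matrix $Y$ has rank $r$ and rows of norm at most $\omega$. If $\Pi$ is the orthogonal projection on its row space, then $|Y_{ij}|\le\omega\sqrt{\Pi_{jj}}$ and $\sum_j\Pi_{jj}=r$. Hence at most $r\omega^2/\kappa^2$ columns contain an entry of magnitude greater than $\kappa$.

Apply this observation to $W''-W'$ with $\kappa=N^{-1/10}$, and to $B$ with $\kappa=K^{-5}$. The total number of exceptional columns is

$$O(N^{7/10}\log N)+O(N/K^{10})=O(N/K^{10}).$$

Set these columns to zero in $U'$ and $S'$, and call the results $U$ and $S$. This increases neither operator nor Frobenius norms. In every other column, $R=U+S$ agrees with $W'+(W''-W')-B$, whose entries there are $o(1)$. Finally, $L=W-R$ is the sum of $W-W''$, of $B$, and of a matrix supported on the exceptional columns. It therefore has the stated rank. ∎

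**A.5 Freezing the Low-Rank Input Gives a Contradiction.** Equations A.3 and A.7 imply

$$E_A\|Sx\|^2\le2\|S\|_F^2+2\|S\|^2\,O\big(\sqrt{N\log N}\big)=o(N).$$

By equation A.8, a fraction at least $p/2$ of the states in $A$ has $|u_i|\ge1$ for at least $pM/2$ rows. By Markov's inequality, a fraction at most $p/4$ has $\|Sx\|^2>(4/p)E_A\|Sx\|^2$. There is thus a set $A_1\subseteq A$ of at least $p|A|/4$ states, each of which satisfies

$$\#\{i:|u_i(x)|\ge1\}\ge pM/2,\qquad\|Sx\|^2=o(N). \tag{A.11}$$

Let $r=\operatorname{rank}L$, and let the rows of $Q$ be an orthonormal basis of the row space of $L$. Classify the states in $A_1$ by rounding each coordinate of $Qx$ down to a multiple of $1/N$. These coordinates lie in $[-\sqrt N,\sqrt N]$. Since $K\ge\log N$, there are at most $N^{2r}=\exp(O(N/K^9))$ classes. By equation A.7, the largest class $A_2$ has

$$|F(A_2)|=|A_2|\ge2^N\exp(-O(N/K^9)).$$

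The entries of $L=W-R$ are $o(1)$, so $\|L\|\le N$. Any two states $x,x_0\in A_2$ therefore satisfy $\|L(x-x_0)\|^2\le r=o(N)$.

From now on, $x$ is uniform on $A_2$, so that $F(x)$ is uniform on $F(A_2)$. Apply equation A.3 to $x$ and to $F(x)$, and draw the two coupled vectors independently given $x$. We obtain vectors $z$ and $y$, each uniform on $\{-1,1\}^N$, with

$$E\|x-z\|^2+E\|F(x)-y\|^2=O(N/K^{9/2}). \tag{A.12}$$

Fix $x_0\in A_2$ and put $h=Lx_0-\theta$. Then

$$u(x)=Rz+h+e,\qquad e=L(x-x_0)+U(x-z)+Sx-Sz.$$

Each of the four terms of $e$ has expected squared norm $o(N)$. For the second term, the bound is $K^2\cdot O(N/K^{9/2})$. Hence $E\|e\|^2=o(N)$.

By equation A.11, at least $pM/4$ rows have $P(|u_i|\ge1)\ge p/4$. Using equation A.12 and the bound on $e$, we discard $o(N)$ of them and retain at least $p\delta N/8$ rows for which, uniformly,

$$P(|u_i|\ge1)\ge p/4,\qquad Ee_i^2=o(1),\qquad P(\operatorname{sign}u_i\ne y_i)=o(1). \tag{A.13}$$

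Each retained row has $\|R_i\|\ge\sqrt p/8$. Otherwise $E(u_i-h_i)^2<p/16$, and so $P(|u_i-h_i|\ge1/2)<p/4$. Some outcome would then have both $|u_i|\ge1$ and $|u_i-h_i|<1/2$, which forces $|h_i|>1/2$. The sign of $u_i$ would thus equal that of $h_i$ with probability greater than $1-p/4$. This contradicts equation A.13, because $y_i$ is unbiased.

The normalized rows $R_i/\|R_i\|$ therefore have entries $o(1)$. By equations A.4 and A.13, $y_i=\operatorname{sign}(R_i\cdot z+h_i)$ with probability $1-o(1)$. The event $R_i\cdot z+h_i\ge0$ consequently has probability $1/2+o(1)$, and so does the event $R_i\cdot z\ge0$ by the Berry–Esseen theorem. One of these events contains the other, so

$$P\big(y_i\ne\operatorname{sign}(R_i\cdot z)\big)=o(1).$$

The normalized retained rows contradict lemma 2 with $\beta=p\delta/8$. This proves theorem 1. ∎

**A.6 Constant Activity Allows Binary Weights.** We construct a network of $n$ units for every sufficiently large $n$. Put $m=n-263$ and $k=\lfloor n/2\rfloor-5$, and let $b(t)$, $t\in\mathbb Z$, run through the cycle of lemma 1. For the moment, we describe activities by the values 0 and 1. Algorithm 1 gives

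$$b_j(t+1)=b_{j+1}(t),\qquad2\le j\le m-1. \tag{A.14}$$

Let $v(t)=b_3(t)\dots b_m(t)$. Let $a(t)$ indicate that $v(t)$ ends with $1^\ell0^j$ for some $j\ge0$, and let $f(t)$ indicate that it begins with $1^{\ell-1}$. Define a control state of five bits,

$$q(t)=\big(b_1(t),b_2(t),b_m(t),a(t),f(t)\big),$$

and a vector $r(t)$ of three detector bits,

$$r_1(t)=b_4(t-1),\qquad r_2(t)=\prod_{j=5}^{\ell+3}b_j(t-1),\qquad r_3(t)=\prod_{j=m-\ell+3}^{m}b_j(t-1).$$

The bits $b_1(t+1)$ and $b_m(t+1)$ are functions of $q(t)$. By equation A.14, $b_2(t+1)=r_1(t)$ and $f(t+1)=r_2(t)$. Moreover,

$$a(t+1)=\begin{cases}r_3(t)\,b_m(t)&\text{if }b_m(t+1)=1,\\a(t)&\text{if }b_m(t+1)=0.\end{cases}$$

The second case uses that $v(t)$ has at least $k-2>\ell$ ones, so that a suffix $1^\ell0^j$ never includes its first letter. Thus $q(t+1)=\Delta(q(t),r(t))$ for a fixed function $\Delta$.

We implement this automaton with one unit for each pair of state and input, as in Minsky (1967). The network consists of:

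- $m$ units that hold $b(t)$
- 6 units that hold the detector bits and their complements
- 256 units $e_{q,r}$, where $e_{q,r}(t)=1$ exactly when $(q(t-1),r(t-1))=(q,r)$
- 1 unit that is always active

At every time, exactly $k+3+1+1=\lfloor n/2\rfloor$ units are active.

Along this trajectory, every update has the form "at least $s$ units of a fixed set $J$ are active," or its negation. This is immediate for the shifts in equation A.14, for the detectors and their complements, and for the constant unit, which copies itself. The single active unit $e_{q,r}$ determines $q(t)$, so $b_1(t+1)$ and $b_m(t+1)$ are disjunctions of such units. For the update of $e_{q,r}$, take $s=4$. Let $J$ consist of all $e_{q',r'}$ with $\Delta(q',r')=q$, together with the three detector or complement units that are active when $r(t)=r$.

Now pass to activities $\xi_j=\pm1$. Their sum $\sigma$ is constant along the trajectory. If $n_J$ units of $J$ are active, then

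$$\sum_{j\in J}\xi_j-\sum_{j\notin J}\xi_j=4n_J-2|J|-\sigma.$$

The test $n_J\ge s$ is therefore realized by weights $+1$ on $J$, weights $-1$ elsewhere, and threshold $4s-2-2|J|-\sigma$. No ties occur, so reversing all signs realizes its negation.

The resulting orbit has length $|X|=\Omega(2^n/\sqrt n)$. Taking $n=N$ proves theorem 2a for large $N$. The remaining values of $N$ are covered by decreasing $c$.

**A.7 A Co-Prime Clock Covers the Other Values of $\varepsilon$.** Let $2/\sqrt N\le\varepsilon\le1$, and let $n_0$ be a constant beyond which section A.6 applies. Take the smallest even $n\ge\max\{n_0,\,3/(2\varepsilon^2)\}$. Then $n=O(\varepsilon^{-2})$, $1/\sqrt n<\varepsilon$, and $n\le\max\{n_0,3N/8\}+2$. For $N$ larger than an absolute constant, $N'=N-n-1$ is at least $n+1$.

On the first $n$ units, use the network of section A.6. Its period $T_1$ is at most $2^n$, and $\sigma=0$ because $n$ is even. By Bertrand's postulate, there is a prime $T_2$ with $2^{N'-1}<T_2\le2^{N'}$. It exceeds $T_1$, so the two numbers are co-prime.

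By the theorem of Muscinelli et al. (2017), some network of $N'$ units with zero thresholds runs cyclically through all its states $x(1),\dots,x(2^{N'})$. Add one unit $d$ with input $x(T_2-1)\cdot\xi-N'+1$, where $\xi$ is the state of these $N'$ units. The next value of $d$ is $+1$ exactly when $\xi=x(T_2-1)$. Add $\Lambda x_i(1)(1+d)$ to the input of the $i$th of the $N'$ units. For large $\Lambda$, the state $(x(T_2),+1)$ is followed by $(x(1),-1)$, and the earlier transitions are unchanged. These $N'+1$ units thus have an orbit of length $T_2$.

Running the two networks side by side gives an orbit of length

$$T_1T_2=\Omega\big(2^N/\sqrt n\big)=\Omega\big(\varepsilon2^N\big).$$

We make two final changes, neither of which alters any input along this orbit. First, we absorb every threshold into the weight from the unit that is always active. Second, we add the same number $\Lambda'$ to $w_{ij}$ for every $i\le N$ and every $j\le n$. This contributes $\Lambda'\sigma=0$ to each input. As $\Lambda'\to\infty$,

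$$\frac{\max_j|w_{ij}|}{\|w_i\|}\longrightarrow\frac1{\sqrt n}<\varepsilon\qquad\text{for every }i.$$

A sufficiently large $\Lambda'$ therefore makes every unit $\varepsilon$-diffuse. For bounded $N$, the matrix of all ones has a fixed point and suffices after decreasing $c$. This proves theorem 2b. ∎
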